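# A Short Proof of the Corrected Soundness Theorem for Compositional Symbolic Execution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lööw et al. (ECOOP 2024) define a symbolic execution engine that calls function specifications and folds and unfolds predicates through axiomatised consume and produce operations. Their main theorem says that the engine is sound for both over-approximate (OX) and under-approximate (UX) reasoning. As printed, the theorem is false. Apart from a few slips in the rules, it needs two side conditions: a cell reported missing must not be hidden in a predicate, and a UX fold must not turn a state with no model into one with a model. The first problem is known. We show that the second occurs even for strictly exact predicates.

We prove the theorem with these corrections, under the original seven axioms, by one induction that serves both modes. The proof uses three elementary lemmas, all proved here. Whenever a side condition fails, the original statement is already false for a single command of the execution.

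## 1 Introduction

A compositional symbolic execution (CSE) engine executes a call without entering the callee. It *consumes* the pre-condition of a specification from the symbolic state and then *produces* the post-condition. With specifications from separation logic (SL), the engine should cover every concrete behaviour. With specifications from incorrectness separation logic (ISL) [10], it should report only real behaviours.

Lööw et al. [1, Thm. 3] state both guarantees for any consume and produce operations that satisfy seven properties. Their proof [1, App. D] rests on a soundness theorem for a core engine and adds six arguments: call, fold and unfold, once per mode. Each follows individual heaps as they are split and recombined. The mechanised successor [2] generalises the memory model and again establishes the two modes independently.

This paper makes two contributions:

1. *One proof for both modes* of the corrected theorem (Thm. 4). It covers successful, erroneous and missing-resource outcomes, and it assumes no lemma of [1].
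2. *An exact account of the side conditions* (§6). The printed statement has counterexamples, so we add one condition on missing cells and one on UX folds. They exclude only executions that contain a step refuting the printed statement.

The smaller repairs to the rules are listed in §5.3.

## 2 Overview

Once the symbolic variables are given values, a symbolic state denotes a *set* of concrete states. Soundness then compares the results denoted by the engine's output with the results of concrete execution.

| Mode | Comparison |
|---|---|
| OX | symbolic results $\supseteq$ concrete results |
| UX | symbolic results $\subseteq$ concrete results |

We write both comparisons as $\sqsubseteq_m$, a relation that also accounts for wrongly reported missing cells. Specification validity, the frame property and the axioms for consume all become inequalities in this one direction. For a call with pre-condition $P$, post-condition $Q$ and frame $F$, starting from the states $S$, the argument is

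$$Q * F \;\sqsubseteq_m\; \mathrm{post}(P) * F \;\sqsubseteq_m\; \mathrm{post}(P * F) \;\sqsubseteq_m\; \mathrm{post}(S).$$

The same frame inequality handles the heap commands, for which the folded predicates are the frame.

## 3 Programming Language

**States and results.** Values are natural numbers, Booleans, strings, $\mathsf{null}$ and lists. A state $\sigma=(s,h)$ consists of a store, which maps finitely many program variables to values, and a heap, which maps finitely many natural numbers to values or to the marker $\oslash$ for a freed cell. A *result* is a triple $(o,s,h)$ with outcome $o\in\{ok,err,miss\}$. To *fail* is to stop with outcome $err$ or $miss$ and put an error value in the reserved variable $\mathsf{err}$.

**Operational semantics.** We use two auxiliary procedures.

- $\mathrm{eval}\,E$ evaluates $E$ recursively. It tests that each variable is in the store and that the arguments of each operator are in its domain, and fails with $err$ otherwise.
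- $\mathrm{locate}\,E$ computes $a=\mathrm{eval}\,E$ and makes three tests in order. If $a\notin\mathsf{Nat}$, it fails with $err$. If $a\notin\mathrm{dom}\,h$, it fails with $miss$ and *reports* $a$ in the error value. If $h(a)=\oslash$, it fails with $err$. Otherwise it returns $a$.

Error values are lists of constants and values already computed. Their exact form plays no role. The *basic commands* are as follows.

| Command | Effect |
|---|---|
| $\mathsf{skip}$ | none |
| $\mathsf x:=E$ | set $\mathsf x$ to $\mathrm{eval}\,E$ |
| $\mathsf x:=\mathsf{nondet}$ | pick $n\in\mathsf{Nat}$; set $\mathsf x$ to $n$ |
| $\mathsf{error}(E)$ | $v=\mathrm{eval}\,E$; fail with $err$, recording $v$ |
| $\mathsf x:=[E]$ | $a=\mathrm{locate}\,E$; set $\mathsf x$ to $h(a)$ |
| $[E_1]:=E_2$ | $a=\mathrm{locate}\,E_1$; set $h(a)$ to $\mathrm{eval}\,E_2$ |
| $\mathsf{free}(E)$ | $a=\mathrm{locate}\,E$; set $h(a)$ to $\oslash$ |
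| $\mathsf x:=\mathsf{new}(n)$ | pick $a\in\mathsf{Nat}$ with $a,\dots,a+n-1\notin\mathrm{dom}\,h$; set these cells to $\mathsf{null}$ and $\mathsf x$ to $a$ |

A conditional evaluates its guard, fails with $err$ unless the value is Boolean, and runs the selected branch. The sequence $C_1;C_2$ runs $C_2$ only if $C_1$ ends with $ok$. The ghost commands $\mathsf{fold}$ and $\mathsf{unfold}$ do nothing.

A call $\mathsf y:=f(\vec E)$ looks up $f(\vec{\mathsf x})\{C_f;\mathsf{return}\ E_f\}$ in a fixed implementation context $\gamma$, checks the arity and evaluates the arguments. It fails with $err$ if any of these steps does. It then runs $C_f$ on the current heap, in a store binding the parameters to the arguments and the locals to $\mathsf{null}$, and on success evaluates $E_f$. This gives an outcome $o$, a returned or error value $w$, and a heap $h'$. The caller's result is $(o,s_{o,w},h')$, where $s_{ok,w}=s[\mathsf y\mapsto w]$ and otherwise $s_{o,w}=s[\mathsf{err}\mapsto w]$.

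We write $\sigma,C\Downarrow_\gamma o:\sigma'$ for a terminating run, and $\mathrm{post}(C,S)$ for the set of results of $C$ from the states in $S$.

**Operations on sets.** Let $F$ be a set of heaps and $X$ a set of heaps, states or results. Then $X*F$ consists of the elements of $X$ extended, in all possible ways, by a disjoint heap from $F$. This operation distributes over unions, and on sets of heaps it is associative and commutative.

For a set $X$ of results, $X;C$ consists of the failed results in $X$ and the results of running $C$ from the successful ones. Thus $\mathrm{post}(C_1;C_2,S)=\mathrm{post}(C_1,S);C_2$.

**The two orders.** A result is *spurious* if it is a $miss$ whose reported address lies in its own heap. No concrete run has a spurious result, since a miss propagates with its heap and error value unchanged.

Let $\subseteq_{\mathrm{UX}}$ be $\subseteq$ and let $\subseteq_{\mathrm{OX}}$ be $\supseteq$. For sets of results, define:

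- $X\sqsubseteq_{\mathrm{UX}}Y$ if every non-spurious element of $X$ is in $Y$;
- $X\sqsubseteq_{\mathrm{OX}}Y$ if $X$ has a spurious element or $X\supseteq Y$.

Directly from the definitions, $\sqsubseteq_m$ contains $\subseteq_m$, is transitive, and is preserved by taking unions on both sides. It is also preserved by $X\mapsto X;C$, because this operation is monotone, keeps the spurious results, and runs $C$ only on non-spurious ones.

**Lemma 1 (Frame).** *In both modes, $\mathrm{post}(C,S)*F\sqsubseteq_m\mathrm{post}(C,S*F)$.*

*Proof.* By taking unions, we may assume $S=\{(s,h)\}$ and $F=\{g\}$. Heap domains never shrink, so both sides are empty if $h$ and $g$ overlap.

Otherwise, compare a *small* run from $(s,h)$ with a *large* run from $(s,h\uplus g)$, step by step, including the steps inside callees. Suppose that so far the stores agree and the heaps are $k$ and $k\uplus g$. Only locate and allocation inspect the heap domain, and only located or newly allocated cells are read or written. Hence either run can copy the other's next step and preserve this relationship, with two exceptions:

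- (a) The address being located is in $\mathrm{dom}\,g$. The small run then ends in a miss, which becomes spurious when $g$ is added.
- (b) The small run allocates an address in $\mathrm{dom}\,g$. Its final heap then overlaps $g$.

For UX, a small run that contributes a non-spurious result to the left side meets neither exception, so the large run can copy it. For OX, the small run can copy any large run, either to the end or until (a) occurs. In the latter case the left side has a spurious element. ∎

## 4 Compositional Symbolic Execution: Core Engine

**Symbolic states.** Symbolic values are expressions over symbolic variables. An *interpretation* $\varepsilon$ is a finite map from symbolic variables to values. The value $\varepsilon(\hat v)$ is defined when $\varepsilon$ covers the variables of $\hat v$ and evaluation does not fault. We write $\varepsilon'\ge\varepsilon$ when $\varepsilon'$ extends $\varepsilon$.

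A core state $(\hat s,\hat h,\hat\pi)$ has a store and a heap built from symbolic values, and a path condition. We call $\varepsilon$ *live* for the state if $\varepsilon(\hat\pi)=\mathsf{true}$.

As in [1], all states and substitutions are well-formed. We use this to mean that a live interpretation gives a value to every symbolic value in them, and maps the keys of $\hat h$ to distinct natural numbers.

**Core engine.** The engine runs the procedures of §3 on symbolic values.

- A test on values branches, conjoining the test or its negation to $\hat\pi$. Whether a variable is in the store, or a cell holds $\oslash$, is read off directly.
- The test $\hat a\in\mathrm{dom}\,\hat h$ has one branch per key $\hat l$, which conjoins $\hat a=\hat l$ and continues with that key. A further branch conjoins that $\hat a$ differs from every key.
- A pick takes any variable fresh for the state and conjoins the constraint on the picked value.

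Branches with unsatisfiable path conditions are discarded.

**Lemma 2 (Core steps).** *Let $\varepsilon$ be live for $(\hat s,\hat h,\hat\pi)$. Consider a basic command, or a sequence of evaluations and tests. Its concrete results from $(\varepsilon(\hat s),\varepsilon(\hat h))$ are exactly the images of its symbolic branches under those $\varepsilon'\ge\varepsilon$ that are live for the branch. If nothing is picked, exactly one branch is live for $\varepsilon$, and no other is live for any extension.*

*Proof.* We show that, step by step, the concrete configuration remains the image of the symbolic one.

A symbolic test evaluates to the truth value of the concrete test, so exactly the branch taken concretely stays live. This includes the heap test, because the interpretation maps the keys of $\hat h$ bijectively onto the concrete domain. For the same reason, reads and writes commute with interpretation.

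At a pick, every live extension gives the fresh variable a permitted value. Every permitted value arises in this way, since the variable can be chosen outside $\mathrm{dom}\,\varepsilon$. Finally, a live branch is satisfiable and so is never discarded. ∎

## 5 Compositional Symbolic Execution: Full Engine

### 5.1 Assertions and Extended Symbolic States

**Assertions and predicates.** Assertions have their usual SL meaning. For an assertion $P$ without program variables and a valuation $\theta$ of its free logical variables, $[\![P]\!]_\theta$ is the set of heaps that satisfy $P$.

A predicate $p(\vec x_{in};\vec x_{out})$ has a body $\bigvee_i\exists\vec y_i.\,A_i$, in which every $A_i$ mentions the out-parameters. Its meaning satisfies

$$[\![p(\vec v;\vec w)]\!]=\bigcup_{i,\vec u}\,[\![A_i]\!]_{[\vec x_{in}\mapsto\vec v,\ \vec x_{out}\mapsto\vec w,\ \vec y_i\mapsto\vec u]}.\tag{1}$$

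It is *strictly exact* [12] if each set $[\![p(\vec v;\vec w)]\!]$ has at most one element.

**Function specifications.** A specification has a mode $m$, a pre-condition $\vec{\mathsf x}=\vec x\star P$, and post-conditions $Q_o=\exists\vec y.\,B_o$ for $o\in\{ok,err\}$. We write the returned or error value as a fresh logical variable $r$, so that $P$ and $Q_o$ have no program variables. Every other free variable of $Q_o$ occurs in the pre-condition. Put

$$\mathrm{Ext}_\theta=\{(o,w,h)\mid o\in\{ok,err\},\ h\in[\![Q_o]\!]_{\theta[r\mapsto w]}\}.$$

Validity of a specification context, $\models(\gamma,\Gamma)$, is defined by internalisation [1, 11]. In terms of sets, it says the following for each specification in $\Gamma$. The function is implemented in $\gamma$. For each $\theta$, its internal post-conditions describe a set $\mathrm{Int}_\theta$ of $ok$ and $err$ results with

$$\mathrm{Ext}_\theta\subseteq_m{\downarrow}\mathrm{Int}_\theta\qquad\text{and}\qquad\mathrm{Int}_\theta\subseteq_m\mathrm{post}(C_f,\{s_\theta\}\times[\![P]\!]_\theta).$$

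Here $s_\theta$ is the callee's initial store for the arguments $\theta(\vec x)$, and $\downarrow$ takes a result of the body to the triple $(o,w,h')$ of §3. Variables outside the callee's scope are omitted from its stores.

Apply $\downarrow$ to the second inclusion and compose it with the first. Whenever $\vec E$ evaluates to $\theta(\vec x)$ in $s$, we obtain

$$\mathrm{Spec}_\theta(s):=\{(o,s_{o,w},h)\mid(o,w,h)\in\mathrm{Ext}_\theta\}\ \subseteq_m\ \mathrm{post}(\mathsf y:=f(\vec E),\{s\}\times[\![P]\!]_\theta).\tag{2}$$

**Extended symbolic states.** In a state $\hat\sigma=(\hat s,\hat H,\hat\pi)$, the resource $\hat H$ consists of a symbolic heap $\hat h$ and a multiset of predicate instances. For live $\varepsilon$, let $[\![\hat H]\!]_\varepsilon$ be the $*$-product of $\{\varepsilon(\hat h)\}$ and the meanings of the interpreted instances. Put

$$[\![\hat\sigma]\!]_\varepsilon=\{\varepsilon(\hat s)\}\times[\![\hat H]\!]_\varepsilon,$$

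and let $[\![\hat\sigma]\!]_\varepsilon=\emptyset$ if $\varepsilon$ is not live. The judgement $\varepsilon,\sigma\models\hat\sigma$ means $\sigma\in[\![\hat\sigma]\!]_\varepsilon$.

Disjoint union of resources, written $\uplus$, denotes $*$. Extending a live interpretation does not change the denotation.

### 5.2 Axiomatic Interface for Consume and Produce

A substitution $\hat\theta$ maps logical variables to symbolic values. The two operations are relations

$$\mathsf{consume}(m,P,\hat\theta,\hat\sigma)\rightsquigarrow(\hat\theta',\hat\sigma')\ \text{or}\ abort,\qquad\mathsf{produce}(P,\hat\theta,\hat\sigma)\rightsquigarrow\hat\sigma'.$$

For produce, $\hat\theta$ covers the free variables of $P$, and we put $\hat\theta'=\hat\theta$. Write $\hat\sigma=(\hat s,\hat H,\hat\pi)$ and $\hat\sigma'=(\hat s',\hat H',\hat\pi')$. In our notation, the seven properties of [1] are:

- **P1.** The outputs are well-formed and $\hat s'=\hat s$.
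- **P2.** $\hat\pi'$ implies $\hat\pi$.
- **P3.** $\hat\theta'$ extends $\hat\theta$ and covers the free variables of $P$.
- **P4.** For some $\hat H_P$, we have $\hat H=\hat H'\uplus\hat H_P$ (consume) or $\hat H'=\hat H\uplus\hat H_P$ (produce), and $[\![\hat H_P]\!]_\varepsilon\subseteq[\![P]\!]_{\varepsilon\hat\theta'}$ whenever $\varepsilon$ is live for $\hat\sigma'$.
- **P5.** If an OX consume cannot abort and $[\![\hat\sigma]\!]_\varepsilon\ne\emptyset$, then $[\![\hat\sigma']\!]_\varepsilon\ne\emptyset$ for some output.
- **P6.** For a UX consume with $\varepsilon$ live for $\hat\sigma'$, we have $[\![P]\!]_{\varepsilon\hat\theta'}\subseteq[\![\hat H_P]\!]_\varepsilon$ and $[\![\hat\sigma']\!]_\varepsilon*[\![P]\!]_{\varepsilon\hat\theta'}\subseteq[\![\hat\sigma]\!]_\varepsilon$.
- **P7.** If $(s,h)\in[\![\hat\sigma]\!]_\varepsilon$ and $h_P\in[\![P]\!]_{\varepsilon\hat\theta}$ is disjoint from $h$, then produce has an output $\hat\sigma\cdot\hat\sigma_P$ with $(\emptyset,h_P)\in[\![\hat\sigma_P]\!]_\varepsilon$.

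The composition in P7 unites the stores and the resources. It conjoins the two path conditions and the well-formedness constraint of the united heap.

**Lemma 3 (Interface).**

*(a) If consume returns $(\hat\theta',\hat\sigma')$ and $\varepsilon$ is live for $\hat\sigma'$, then $[\![\hat\sigma]\!]_\varepsilon\subseteq[\![\hat\sigma']\!]_\varepsilon*[\![P]\!]_{\varepsilon\hat\theta'}$, with equality in UX mode.*

*(b) If $\varepsilon$ is live for $\hat\sigma$, then the union of $[\![\hat\sigma']\!]_\varepsilon$ over all outputs of produce is $[\![\hat\sigma]\!]_\varepsilon*[\![P]\!]_{\varepsilon\hat\theta}$.*

*Proof.* In both parts, the inclusion from left to right follows from P4, since the store is unchanged (P1) and liveness passes from $\hat\sigma'$ to $\hat\sigma$ (P2). The converse in (a) is P6. The converse in (b) is P7: as $h$ and $h_P$ are disjoint, $\varepsilon$ is live for $\hat\sigma\cdot\hat\sigma_P$, and $(s,h\uplus h_P)$ is a model of it. ∎

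### 5.3 Full CSE Engine

The judgement $\hat\sigma,C\Downarrow^m_\Gamma o:\hat\sigma'$ has the additional outcome $abort$, which propagates like a failure. Basic commands, conditionals and sequences run as in §4 and carry the predicate instances along. Below, each fresh variable $\hat z$ is recorded by conjoining $\hat z\in\mathsf{Val}$ to the path condition.

**Function-call rule.** Choose a mode-$m$ specification of $f$, and abort if there is none. Check the arity and evaluate the arguments to $\vec{\hat v}$, failing as in §3. Consume $P$ under $[\vec x\mapsto\vec{\hat v}]$, and abort if this aborts. Choose $o\in\{ok,err\}$, extend the resulting substitution with fresh variables for $\vec y$ and $r$, and produce $B_o$. Finish with outcome $o$ and store $\hat s_{o,\hat r}$.

**Predicate rules.** Both $\mathsf{fold}\ p(\vec E)$ and $\mathsf{unfold}\ p(\vec E)$ check the arity and evaluate the arguments to $\vec{\hat v}$, aborting on failure.

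- Fold chooses $i$, consumes $A_i$ under $[\vec x_{in}\mapsto\vec{\hat v}]$, and adds the instance $p(\vec{\hat v};\hat\theta'(\vec x_{out}))$. It can abort when the consumption of every $A_i$ can abort.
- Unfold removes an instance $p(\vec{\hat u};\vec{\hat w})$, conjoins $\vec{\hat u}=\vec{\hat v}$, and chooses $i$. It produces $A_i$ with $\vec{\hat v}$ and $\vec{\hat w}$ for the parameters and fresh variables for $\vec y_i$. It can abort when the path condition allows $\vec{\hat v}$ to match no instance of $p$.

**Remark (Repairs to the printed rules).** These are the rules of [1, Apps. A–B], with the following repairs.

1. A failing concrete call keeps the callee's final heap. The printed rule restores the initial heap.
2. Symbolic mutation locates its cell before reporting an error in $E_2$, and symbolic free uses the concrete error tag. The printed rules disagree with the concrete semantics on these points.
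3. A call with no specification and an unfold with no instance abort, and the arguments of ghost commands may strengthen the path condition. The printed rules can get stuck in these cases.
4. We make explicit the conventions that keep the rules and the inputs of produce well-defined: fresh variables are recorded, predicate arguments have values, and variables are scoped as in §5.1.

**Soundness.** A fold step from $\hat\sigma_1$ to $\hat\sigma_2$ *revives* under $\varepsilon$ if $[\![\hat\sigma_1]\!]_\varepsilon=\emptyset$ and $[\![\hat\sigma_2]\!]_\varepsilon\ne\emptyset$. The following is [1, Thm. 3] with the conditions (M) and (F) added.

**Theorem 4 (Compositional OX and UX soundness).** *Assume P1–P7 and $\models(\gamma,\Gamma)$.*

**OX.** *Suppose that no OX execution of $C$ from $\hat\sigma$ aborts, that $\varepsilon,\sigma\models\hat\sigma$, and that $\sigma,C\Downarrow_\gamma o:\sigma'$. Suppose also:*

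- *(M) none of these symbolic executions ends in a miss that has a spurious model under an extension of $\varepsilon$.*

*Then $\hat\sigma,C\Downarrow^{\mathrm{OX}}_\Gamma o:\hat\sigma'$ and $\varepsilon',\sigma'\models\hat\sigma'$ for some $\hat\sigma'$ and $\varepsilon'\ge\varepsilon$.*

**UX.** *Suppose that $\hat\sigma,C\Downarrow^{\mathrm{UX}}_\Gamma o:\hat\sigma'$ with $o\ne abort$, by a derivation that folds only strictly exact predicates, and that $\varepsilon,\sigma'\models\hat\sigma'$. Suppose also:*

- *(M) the result $(o,\sigma')$ is not spurious;*
- *(F) no fold in the derivation revives under $\varepsilon$.*

*Then $\varepsilon,\sigma\models\hat\sigma$ and $\sigma,C\Downarrow_\gamma o:\sigma'$ for some $\sigma$.*

*Proof.* Fix the mode $m$, and let $\varepsilon$ be live for $\hat\sigma$. An *$\varepsilon$-run* is a non-aborting derivation of $\hat\sigma,C\Downarrow^m_\Gamma o:\hat\sigma'$ together with some $\varepsilon'\ge\varepsilon$ that is live for $\hat\sigma'$. In UX mode we also require its folds to use strictly exact predicates and not to revive under $\varepsilon'$. Path conditions only get stronger, so $\varepsilon'$ is live throughout the derivation.

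Let $R(\hat\sigma,C,\varepsilon)$ be the union of $\{o\}\times[\![\hat\sigma']\!]_{\varepsilon'}$ over all $\varepsilon$-runs. We claim that

$$R(\hat\sigma,C,\varepsilon)\ \sqsubseteq_m\ \mathrm{post}(C,[\![\hat\sigma]\!]_\varepsilon),\tag{3}$$

provided, in OX mode, that no execution of $C$ from $\hat\sigma$ aborts.

The claim gives the theorem. In OX mode, (M) says that the left side has no spurious element, so it contains the right side. In UX mode, the given derivation with $\varepsilon'=\varepsilon$ is an $\varepsilon$-run, so $(o,\sigma')$ is a non-spurious element of the left side.

We prove (3) by induction on $C$. Aborts propagate, so the proviso passes to sub-executions. Write $R$ for the left side, $S=[\![\hat\sigma]\!]_\varepsilon$ and $s=\varepsilon(\hat s)$. In OX mode we may assume $S\ne\emptyset$, since otherwise the right side is empty.

*Basic commands.* Let $F$ be the product of the meanings of the predicate instances, and let $S_0=\{(s,\varepsilon(\hat h))\}$. Then $S=S_0*F$, and Lemma 2 gives $R=\mathrm{post}(C,S_0)*F$. Apply Lemma 1.

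*Sequences.* Let $R_1=R(\hat\sigma,C_1,\varepsilon)$. Then $R$ consists of the failed results in $R_1$ and the sets $R(\hat\sigma_1,C_2,\varepsilon_1)$, where $(\hat\sigma_1,\varepsilon_1)$ ranges over the ends of successful $\varepsilon$-runs of $C_1$. The induction hypotheses for $C_2$ and then $C_1$ give

$$R\ \sqsubseteq_m\ R_1;C_2\ \sqsubseteq_m\ \mathrm{post}(C_1,S);C_2\ =\ \mathrm{post}(C_1;C_2,S).$$

*Guards and arguments.* Each remaining command starts with evaluations and tests. By Lemma 2, these have a single live branch, which agrees with concrete evaluation in $s$.

- If that branch fails with $err$, both sides of (3) consist of the states of $S$ with the same error recorded.
- If it aborts, or a called function has no specification, then the mode is UX and $R=\emptyset$.
- Otherwise it reaches a state that still denotes $S$.

For a conditional, the induction hypothesis for the selected branch now finishes the case.

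*Matches.* Call, fold and unfold next remove a resource. A *match* is a choice of specification or disjunct with an output of consume, or a choice of instance to unfold, together with some $\varepsilon_1\ge\varepsilon$ that is live for the remaining state. The set $R$ is the union, over all matches, of the results $R'$ of the runs that continue the match and extend $\varepsilon_1$.

In OX mode a match exists. For a call this is P5. For a fold it is P5 applied to a disjunct whose consumption cannot abort. For an unfold, if no instance matched under $\varepsilon$, the command could abort.

In both modes it therefore suffices to prove $R'\sqsubseteq_m\mathrm{post}(C,S)$ for each match. Let the remaining state denote $\{s\}\times F$ under $\varepsilon_1$. After a consume, put $\theta=\varepsilon_1\hat\theta'$, which by P3 maps the parameters to the argument values. Fresh variables can be chosen outside $\mathrm{dom}\,\varepsilon_1$, so in $R'$ they take all possible values.

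*Calls.* Lemma 3(b), inclusion (2), Lemma 1 and Lemma 3(a) give, in turn,

$$\begin{aligned}R'&=\mathrm{Spec}_\theta(s)*F\\&\sqsubseteq_m\mathrm{post}(C,\{s\}\times[\![P]\!]_\theta)*F\\&\sqsubseteq_m\mathrm{post}(C,\{s\}\times([\![P]\!]_\theta*F))\\&\sqsubseteq_m\mathrm{post}(C,S).\end{aligned}$$

*Unfold.* Let $D$ be the meaning of the removed instance. By Lemma 3(b) and (1),

$$R'=\{ok\}\times\{s\}\times(F*D)=\{ok\}\times S=\mathrm{post}(C,S).$$

*Fold.* Let $D$ be the meaning of the added instance, and let $A=[\![A_i]\!]_\theta$. By (1), $A\subseteq D$. With Lemma 3(a), this gives

$$S\ \subseteq\ \{s\}\times(F*A)\ \subseteq\ \{s\}\times(F*D).$$

The last set is the denotation of the new state, which settles OX mode. In UX mode the first inclusion is an equality, and we may assume $R'\ne\emptyset$. The fold does not revive, so $S\ne\emptyset$ and hence $A\ne\emptyset$. By strict exactness $A=D$, so $R'=\{ok\}\times S$. ∎

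## 6 The Side Conditions

**Example 5 (A hidden cell).** Define $\mathsf{cell}(x)$ by the body $x\mapsto0$. Run $\mathsf y:=[1]$ from a state whose only resource is $\mathsf{cell}(1)$. The symbolic heap is empty, so the only symbolic outcome is $miss$. The only model has heap $\{1\mapsto0\}$, on which the command succeeds. Without (M), both halves of the theorem fail.

**Example 6 (A reviving fold).** Define $q(x)$ by the body $x=0$, and $p(x)$ by the body $q(x)\lor x=1$. Pure assertions hold only of the empty heap, so both predicates are strictly exact.

Start with store $\mathsf x\mapsto\hat x$, resource $q(\hat x)$ and path condition $\hat x\in\mathsf{Val}$. Run $\mathsf{fold}\ p(\mathsf x)$ in UX mode. Consume may simply remove $q(\hat x)$, as the implementation in [1] does, so the final resource is $p(\hat x)$.

The final state has a model with $\mathsf x=1$. Every model of the initial state has $\mathsf x=0$, and fold has no concrete effect. Without (F), the UX half fails. The proof in [1, App. D] breaks where it infers from a true path condition that the state has a model.

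Neither example depends on the repairs of §5.3. In fact, every violation of a side condition gives a counterexample.

**Proposition 7 (Sharpness).** *Suppose that (M) or (F) fails while the other hypotheses of Theorem 4 hold. Then the statement without (M) and (F) is false, in the same mode, for a single basic command or fold reached during the symbolic execution.*

*Proof.* If (F) fails, some fold has a final model under $\varepsilon$ and no initial one. This contradicts the UX conclusion for that fold.

If (M) fails, some symbolic miss has a spurious model $(s',h)$ under an interpretation $\varepsilon'$. The miss was raised by a basic command $B$ in some state $\hat\sigma_1$ and then propagated unchanged. Raising it altered only $\mathsf{err}$ and the path condition, so $(\varepsilon'(\hat s_1),h)$ is a model of $\hat\sigma_1$.

The UX conclusion fails for $B$ because no concrete result is spurious. The OX conclusion fails because $B$, run from this model, finds its address and does not miss, whereas by Lemma 2 the miss is the only symbolic branch live under extensions of $\varepsilon'$. ∎

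**When the conditions hold automatically.** Condition (M) concerns only miss outcomes. It holds for a miss whose state has no predicate instances, since the path condition places the reported address outside the symbolic heap.

Condition (F) holds for every UX fold of a strictly exact predicate that consumes no predicate instance. The consumed resource then denotes one heap, so P4 gives $A\ne\emptyset$ in the fold case above. Hence $A=D$, and the fold preserves the denotation.

## 7 Related Work

**Compositional symbolic execution.** The engine, the interface and the intended theorem are due to Lööw et al. [1]. Their Rocq successor [2] is parametric in the memory model. It observes that all frame reasoning can be done on concrete states, as we do here. It also restricts miss outcomes in the presence of predicates (see [3, §3.3]), so the need for a condition like (M) is not our discovery.

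Ayoun et al. [3] turn potentially unsound misses into aborts and treat folding as sound only in OX mode. Theorem 4 retains UX folding under (F). We have not seen it recorded that strict exactness alone is insufficient. Tamil Kumaran et al. [4] extend the mechanised theory to richer specifications and an SMT encoding. These developments are machine-checked and cover more memory models. Our proof is on paper and concerns the linear heap of [1].

**Proof techniques.** Reading correctness and incorrectness as opposite inclusions of the strongest post-condition follows O'Hearn [7]. Treating both modes in one framework, with soundness preserved by composition, also appears in Ayoun's thesis [5] and in Soteria [14].

The OX and UX frame properties go back to Yang and O'Hearn [9] and Raad et al. [10]. Stating locality as an inequality, with faults as an extreme element, comes from Calcagno, O'Hearn and Yang [8]. Our order $\sqsubseteq_m$ adapts that idea so that one inequality covers both frame properties and the soundness theorem itself.

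Lemma 2 is the standard correspondence between symbolic and concrete steps [13]. Voogd et al. [6] develop in general the idea of obtaining both semantics from one description.

## 8 Conclusions

After the rule repairs of §5.3, and under conditions (M) and (F), the OX and UX soundness of the engine of [1] are two readings of inequality (3). A call reduces to a chain of four relations between sets, an unfold to an equality, and a fold to an inclusion. By Proposition 7, the side conditions exclude only executions in which the original statement already fails at a single step.
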